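\documentclass[aps,twocolumn,nofootinbib,pre]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\pf}{\noindent{\em Proof.}\ }
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{Power counting without locality}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Bradde and Bialek proposed to coarse grain a general system by discarding principal components, with the exponent $\alpha$ of the eigenvalue density taking the place of half the dimension. We ask whether their power counting holds at all orders when the eigenvectors carry no geometry. For maximum entropy models with polynomial single--variable interactions we prove that it does, term by term in perturbation theory, provided that we use the spectrum of the covariance matrix and that the power law bounds the local density at every variable. For even interactions and $\alpha>2$, each Taylor coefficient of the excess kurtosis at cutoff $\Lambda$ is $O(\Lambda^{\alpha-2})$, uniformly in the size of the system. For general interactions and $\alpha>3$, each coefficient of the skewness is $O(\Lambda^{(\alpha-3)/2})$. The thresholds and rates are optimal. They follow from a sharp inequality for sums over $n$--edge--connected graphs of positive semidefinite matrices, $n\geq 3$, in which the operator norm of the Mingo--Speicher bound is replaced by a local spectral moment of order $n/(n-2)$. Block spins give equality. We do not sum the series, but for ferromagnets we obtain weaker statements that hold at any coupling.
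\end{abstract}

\maketitle

\section{Introduction}

Power counting lets us decide that an interaction is unimportant without solving the model. We compute one exponent, and then trust that no higher order of perturbation theory will overturn the answer. In a conventional field theory this trust is justified, because correlations decay with distance and momentum is conserved at each vertex. A population of neurons or a collection of stocks need not have either property.

Bradde and Bialek suggested that the renormalization group (RG) can nonetheless be applied to such systems, with principal components analysis (PCA) supplying the momentum shells \cite{BB}. We keep the modes with inverse variance $\lambda\leq\Lambda$, and lower $\Lambda$. If the density of modes is $\rho(\lambda)\propto\lambda^{\alpha-1}$, they find that a quartic coupling scales as $\Lambda^{\alpha-2}$, and they conclude that perturbation theory does not need locality. But the exponent is computed at the Gaussian point, and the one--loop correction is evaluated by supposing that the variables change slowly with their index, which brings locality back in.

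This leaves a question. A term of order $k$ is a sum, over $k$ indices, of a product of covariances. With arbitrary eigenvectors these covariances have no definite sign and no decay, and there is no conservation law. Can the eigenvectors be arranged so that some high order term is large, although the spectrum says that the interaction is irrelevant?

We will show that they cannot, under two conditions. First, the spectrum must be that of the true covariance matrix, held fixed as the interaction is turned on. This is the natural choice in the maximum entropy reading of the model. Second, the spectrum must be controlled locally, at every variable, which is automatic if the eigenvectors are flat. Then every Taylor coefficient of every higher cumulant is bounded by the corresponding coefficient in a problem with just one variable. For even interactions the bound involves the second moment of the covariance spectrum, and it gives irrelevance for $\alpha>2$. For skewed variables it involves the third moment, and the threshold is $\alpha=3$. Examples show that the thresholds and rates are optimal, and what goes wrong without the two conditions.

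\section{What was known}

For translation invariant theories, power counting at all orders goes back to Weinberg \cite{weinberg}, and it can be phrased as a generalized H\"older inequality in momentum space \cite{avram}. It has been extended to other geometries, such as random trees, by using pointwise bounds on the heat kernel \cite{delporte}. The proposal of Ref \cite{BB} has been applied to large neural populations \cite{meshulam} and developed into a field theory for data \cite{lahoche,finotello}, but we know of no bound at all orders that allows arbitrary eigenvectors. The second and third spectral moments are familiar as the bubble and the triangle, which control mean field behavior in ferromagnets \cite{aizenman,frohlich} and in percolation \cite{AN}. Those arguments rely on positive correlations.

For general matrices the closest result is that of Mingo and Speicher \cite{MS}, who built on work of Bai and Silverstein \cite{BS}. Place an $N\times N$ matrix on each edge of a 2--edge--connected graph, and sum over an index at each vertex. The result is at most $N$ times the product of the operator norms. This is optimal, but it says nothing near a critical point, where the norm of the covariance matrix diverges.

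One might hope to repair this by the usual routing of momenta, which uses the operator norm only on a spanning tree and the largest matrix element on the other lines. Without translation invariance that estimate is false. In a tetrahedron, put the all--ones matrix on the three edges of one face, and the projection onto $e_1+N^{-1/2}(1,\dots,1)$ on the other three. The routing estimate is $N$, but the sum grows as $N^{3/2}/8$.

We will use several ideas from elsewhere. The expansion at fixed covariance is classical \cite{LW,DM}, and Ref \cite{LL} gives a rigorous treatment at fixed $N$. The ordering of a graph into a product of operators is the method of Refs \cite{MS,BS}. Our three orderings are a version of the three independent spanning trees of Refs \cite{CM,ZI}. As far as we know, the inequality that comes from interpolating among these orderings, its counterpart at higher connectivity, and the application to PCA are new.

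\section{Local spectra and skeleton diagrams}

Consider $N$ real variables with the distribution
\begin{equation}
P(\phi)=\frac1Z\exp\Big[-\frac12\phi\cdot K\phi+h\cdot\phi-\epsilon\sum_iU_i(\phi_i)\Big],
\label{model}
\end{equation}
where each
\begin{equation}
U_i(x)=\sum_{d\geq3}\frac{g_{d,i}}{d!}x^d
\end{equation}
is a polynomial that is bounded below. We write $g_d=\max_i|g_{d,i}|$. We are given a positive definite matrix $C$, and we choose $K$ and $h$ so that $\langle\phi_i\rangle=0$ and $\langle\phi_i\phi_j\rangle=C_{ij}$. Equation (\ref{model}) then has the largest entropy consistent with these moments and with the value of $\sum_i\langle U_i\rangle$. The model of Ref \cite{BB} is the case $U_i=g\phi_i^4/4!$.

At fixed $N$ all moments are smooth in $(K,h,\epsilon)$ for $K>0$ and $\epsilon\geq0$. At $\epsilon=0$ the map from $(K,h)$ to the mean and covariance has a smooth inverse. By the implicit function theorem, $K$ and $h$ are smooth functions of small $\epsilon\geq0$, and so every cumulant has a Taylor series in $\epsilon$.

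Let $C$ have eigenvectors $u(\mu)$ and eigenvalues $1/\lambda_\mu$. Let $P_\Lambda$ project onto the modes with $\lambda_\mu\leq\Lambda$, and put $C_\Lambda=P_\Lambda C$. The local density of modes is
\begin{equation}
\rho_i(\lambda)=\sum_\mu u_i(\mu)^2\,\delta(\lambda-\lambda_\mu),
\end{equation}
and its average over $i$ is the usual $\rho(\lambda)$. We will need the moments
\begin{equation}
B_p(\Lambda)=\max_i\int_0^\Lambda d\lambda\,\frac{\rho_i(\lambda)}{\lambda^p}=\max_i\,(C_\Lambda^p)_{ii},
\end{equation}
and we write $B_p=B_p(\infty)$. Thus $B_2=\max_i\sum_jC_{ij}^2$ is the bubble and $B_3$ is the triangle.

By a {\em retained variable} we mean a combination $X=w\cdot\phi$ with $P_\Lambda w=w$ and $\langle X^2\rangle=1$. A leading principal component is one example. Another is the normalized coarse grained variable $(P_\Lambda\phi)_i$, whose fourth moment is the quantity plotted in Ref \cite{BB}. Let $\kappa_{m,k}(X)$ be the coefficient of $\epsilon^k$ in the $m$th cumulant of $X$. For comparison, let $F_{m,k}(\{g_d\})$ be the absolute value of the same coefficient for a single variable, of unit variance, with couplings $g_d\geq0$.

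\begin{theorem}\label{main}
Take $p=2$ if all the $U_i$ are even, and $p=3$ in general. For every $C$, every retained variable $X$, and all $m\geq3$ and $k\geq1$,
\begin{equation}
|\kappa_{m,k}(X)|\leq\left[\frac{B_p(\Lambda)}{B_p}\right]^{m/2p}F_{m,k}\big(\{g_dB_p^{d/2p}\}\big).
\label{mainbound}
\end{equation}
In particular, suppose that $\alpha>p$ and
\begin{equation}
\int_0^\Lambda d\lambda\,\rho_i(\lambda)\leq a\Lambda^\alpha\quad\mbox{for all $i$ and $\Lambda$}.
\label{power}
\end{equation}
Then
\begin{equation}
|\kappa_{m,k}(X)|\leq{\rm const}\times\Lambda^{m(\alpha-p)/2p},
\label{rate}
\end{equation}
with a constant that depends only on $m$, $k$, $a$, $\alpha$ and the $g_d$.
\end{theorem}

Condition (\ref{power}) follows from the same condition on $\rho$ if $|u_i(\mu)|\leq{\rm const}/\sqrt N$, or if the variables are equivalent under a symmetry. For the quartic model, Eq (\ref{mainbound}) says that the series for $\langle X^4\rangle-3$ is dominated, term by term, by
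\begin{equation}
gB_2(\Lambda)\left[1+\frac32\,gB_2+\frac{15}{4}(gB_2)^2+\cdots\right].
\end{equation}
The prefactor plays the role of the running coupling of Ref \cite{BB}, and under (\ref{power}) with $\alpha>2$ it is $O(\Lambda^{\alpha-2})$. The factor $3/2$, obtained there by assuming slow variation, appears here as an upper bound.

To prove the theorem we need some language. A {\em diagram} has a finite set $V$ of vertices, {\em lines} that join vertices (loops and repeated lines are allowed), and {\em legs} that are attached to a single vertex. For $S\subseteq V$, let $\partial S$ consist of the legs at $S$ and the lines with exactly one end in $S$. The diagram is {\em $n$--irreducible} if
\begin{equation}
|\partial S|\geq n\quad\mbox{for every nonempty } S\subseteq V.
\end{equation}
Equivalently, joining all the legs to one extra vertex gives an $n$--edge--connected graph.

\begin{lemma}\label{skeleton}
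For $m\geq3$, $\kappa_{m,k}(X)$ is $(-1)^k$ times the sum, with the usual symmetry factors, of the connected 3--irreducible diagrams with $k$ vertices and $m$ legs. Lines carry $C$, legs carry $Cw$, and a vertex of degree $d$ with index $i$ carries $g_{d,i}$. If the $U_i$ are even, these diagrams are 4--irreducible.
\end{lemma}

\pf This is the standard skeleton expansion, and we recall the argument. Expand around the Gaussian with covariance $C$, treating $K-C^{-1}$ and $h$, which are $O(\epsilon)$, as vertices of degree two and one. The cumulant is a sum over connected diagrams. Call a connected set $S$ with $|\partial S|\leq2$ a {\em piece}.

If two pieces overlap or are adjacent, their union is a piece. For disjoint adjacent pieces, the boundary of the union has at most $2+2-2$ elements. For overlapping pieces, neither containing the other, connectedness gives $|\partial(S\cap S')|\geq2$, and we use
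\begin{equation*}
|\partial(S\cup S')|\leq|\partial S|+|\partial S'|-|\partial(S\cap S')|.
\end{equation*}
So the maximal pieces are disjoint and not adjacent. They contain all vertices of degree one or two, and they do not cover $V$, since $|\partial V|=m\geq3$.

Delete the maximal pieces with $|\partial S|=1$, and replace those with $|\partial S|=2$ by plain lines or legs. This leaves a 3--irreducible core. Conversely, attaching or inserting arbitrary pieces in such a core does not change the core. We can therefore sum over the pieces at fixed core. Those of the first kind add up to $\langle\phi_i\rangle=0$. Those of the second kind, together with the plain line, add up to the exact covariance, which is $C$. Finally, if all degrees are even then so is every $|\partial S|$. \done

What remains is to bound one diagram. For a real symmetric matrix $A\geq0$, define
\begin{equation}
[A]_p=\max_i\big[(A^p)_{ii}\big]^{1/p}.
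\end{equation}
By Jensen's inequality this increases with $p$, and its limit is the operator norm. Give each line $e$ a matrix $A_e\geq0$, each leg $\ell$ a matrix $A_\ell\geq0$ and a vector $y_\ell$ of Euclidean length $|y_\ell|\leq1$, and each vertex a weight $|\omega_v(i)|\leq1$. The value of the diagram is
\begin{equation}
{\cal I}=\sum_{\{i_v\}}\prod_v\omega_v(i_v)\prod_{e=vv'}(A_e)_{i_vi_{v'}}\prod_{\ell\,{\rm at}\,v}(A_\ell^{1/2}y_\ell)_{i_v}.
\end{equation}

\begin{theorem}\label{graph}
If the diagram is $n$--irreducible, with $n\geq3$, and $p=n/(n-2)$, then
\begin{equation}
|{\cal I}|\leq\prod_e[A_e]_p\prod_\ell[A_\ell]_p^{1/2}.
\label{graphbound}
\end{equation}
\end{theorem}

The matrices need not commute, and their elements can have any signs. There is also a version without legs. In an $n$--edge--connected graph, fix the index of one vertex to be $i$. Its lines become legs with $y=A^{1/2}e_i$, and $|y|^2=A_{ii}\leq[A]_p$. Summing over $i$, we find that the graph is bounded by $N\prod_e[A_e]_p$. The formal case $n=2$, $p=\infty$ is the Mingo--Speicher bound.

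Theorem \ref{main} follows at once. In Lemma \ref{skeleton} a leg carries $Cw=C_\Lambda^{1/2}y$, where $y=C^{1/2}w$ has unit length. Using $n=4$ or $n=3$, a diagram with $I$ lines and degrees $d_v$ is at most
\begin{equation}
B_p(\Lambda)^{m/2p}\,B_p^{I/p}\prod_vg_{d_v}.
\label{onediagram}
\end{equation}
For a single variable the same diagram equals $\prod_vg_{d_v}$, and all diagrams of order $k$ enter with the same sign. Since $\sum_vd_v=2I+m$, summing (\ref{onediagram}) gives Eq (\ref{mainbound}). Under (\ref{power}), integration by parts gives
\begin{equation}
B_p(\Lambda)\leq\frac{a\alpha}{\alpha-p}\Lambda^{\alpha-p},\qquad B_p\leq1+B_p(1),
\end{equation}
and then (\ref{onediagram}) gives Eq (\ref{rate}).

We now prove Theorem \ref{graph}. By rescaling, we can take $[A]_p=1$ on every line and leg. A loop contributes a factor $0\leq A_{ii}\leq1$, which we absorb into $\omega_v$. For complex $z$ we define $A^z$ spectrally, with $0^z=0$, so that $A^{it}$ is a contraction for real $t$.

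\section{Four lines or more}

When $n\geq4$ we can take absolute values, because the spectrum controls the size of the matrix elements well enough.

\begin{lemma}\label{HY}
Let $n\geq4$, $p=n/(n-2)$ and $[A]_p\leq1$. Then, for every $j$ and every $|y|\leq1$,
\begin{equation}
\sum_i|(A^{1/2}y)_i|^n\leq1,\qquad\sum_i|A_{ij}|^{n/2}\leq1.
\end{equation}
\end{lemma}

\pf The rows of $A^{p/2}$ have length at most one. Hence $\|A^{it}y\|_2\leq1$ and $\|A^{p/2+it}y\|_\infty\leq1$. Complex interpolation \cite{stein} gives
\begin{equation}
\|A^{\theta p/2}y\|_{2/(1-\theta)}\leq1,\qquad0\leq\theta\leq1.
\end{equation}
The first claim is the case $\theta=1/p$. For the second, take $y=A^{p/2}e_j$ and $\theta=2/p-1=1-4/n$. \done

Replace each line $vv'$ by two opposite arcs, each carrying $f=|A_{i_vi_{v'}}|^{1/2}$. Replace each leg at $v$ by an arc from $v$ to a new root vertex, carrying $f=|(A^{1/2}y)_{i_v}|$. By Lemma \ref{HY}, the sum of $f^n$ over the index at the tail of any arc is at most one, whatever the index at its head. In particular $f\leq1$.

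Every nonempty subset of $V$ has at least $n$ arcs leaving it. By Edmonds' branching theorem \cite{edmonds}, this condition guarantees $n$ arc--disjoint spanning trees $T_1,\dots,T_n$, each directed toward the root. We drop the unused arcs and apply H\"older's inequality:
\begin{equation}
|{\cal I}|\leq\sum_{\{i_v\}}\prod_{r=1}^n\prod_{T_r}f\leq\prod_{r=1}^n\Big(\sum_{\{i_v\}}\prod_{T_r}f^n\Big)^{1/n}.
\end{equation}
In each tree we do the sums starting from the leaves, and each sum is at most one. This proves Theorem \ref{graph} for $n\geq4$.

\section{Can we do without symmetry?}

Real variables are often skewed, and so we need $n=3$. Here absolute values are fatal. If $H$ is a symmetric Hadamard matrix, then $A=(1+H/\sqrt N)/2$ is a projection, so $[A]_3\leq1$. But a cubic graph built from $|A_{ij}|$ grows at least as $N^{|V|/4}$. We have to keep the cancellations, and we do so by reading the diagram as a product of operators, in three different ways.

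First we make every vertex cubic. Given a vertex $v$ of degree $d\geq4$, take a cubic 3--edge--connected graph with at least $d$ edges, such as a prism. Insert midpoints in $d$ of its edges, and attach the lines and legs of $v$ to these midpoints. Put the identity matrix on all lines of the prism, the weight $\omega_v$ on one of its vertices, and unit weight on the others. The value of the diagram is unchanged, and $[1]_3=1$.

The new diagram is still 3--irreducible. A set $S$ that separates two corners of the prism has $|\partial S|\geq3$. Otherwise, moving each midpoint to the same side as the corners does not increase $|\partial S|$, and it produces a set of the old diagram. If that set is nonempty we are done. If it is empty, $S$ consisted only of midpoints. One midpoint has $|\partial S|=3$, and two or more have $|\partial S|\geq4$.

Since ${\cal I}$ factors over components, we can also assume that the diagram is connected. By a {\em half--line} we mean a leg or one end of a line.

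\begin{lemma}\label{colors}
In a connected, cubic, 3--irreducible diagram, the half--lines can be colored 1, 2, 3, with one of each color at every vertex, so that the following holds. For any two colors $a\neq b$ there is a linear order of the vertices in which each half--line of color $a$ is a leg or leads to an earlier vertex, and each half--line of color $b$ is a leg or leads to a later vertex.
\end{lemma}

\pf We use a nonseparating ear decomposition, as in Ref \cite{CM}, and construct it by an extremal argument of the kind introduced by Tutte \cite{tutte}. Fix a leg $\ell_0$, at a vertex $u$. We will remove paths one at a time, so that the remaining set $S$ stays connected and contains $u$. Call the elements of $\partial S$ {\em ports}. An {\em ear} is a path in $S\setminus\{u\}$, possibly a single vertex, together with two distinct ports, one at each end. An ear uses two half--lines at each of its vertices.

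{\em If $S\neq\{u\}$, there is an ear.} Let $W$ be a component of $S\setminus\{u\}$. It is joined to $u$ by one or two lines. In the first case $|\partial W|\geq3$ shows that $W$ has two ports. In the second case $|\partial(W\cup\{u\})|\geq3$ shows the same thing, since $u$ contributes only $\ell_0$. We join these ports by a path in $W$.

{\em There is an ear $E$ such that $S\setminus E$ is connected and the third half--line at every vertex of $E$ leads to $S\setminus E$.} Choose $E$ to maximize the size of the component $R$ of $u$ in $S\setminus E$. Call a vertex of $S\setminus R$ {\em anchored} if it is adjacent to $R$. There is at least one such vertex, and they all lie on $E$. It is enough to show that every vertex of $S\setminus R$ is anchored.

Suppose not, and let $W$ be a component of the unanchored part of $S\setminus R$. An anchored vertex has one line to $R$, and its other two half--lines belong to the ear. So every element of $\partial W$ is either a port or a line of $E$. The anchored vertices divide the rest of $E$ into runs of consecutive vertices, and $W$ contains at least one run because $S$ is connected.

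If $W$ contains two or more runs, we replace the part of $E$ between its first and last vertices in $W$ by a path inside $W$. If $W$ contains just one run, the ear accounts for only two elements of $\partial W$, so $W$ has a port that the ear does not use. We then direct $E$ so that some anchored vertex comes after the run, follow $E$ until it enters $W$, and continue inside $W$ to the unused port. In both cases the new ear lies in $S\setminus R$ and omits an anchored vertex. This enlarges $R$, a contradiction.

{\em The coloring.} Remove such ears until only $u$ is left, and give color 3 to the third half--line at each removed vertex. Treat $\{u\}$ as the last ear, with $\ell_0$ as its half--line of color 3. A port of an ear is a leg or leads to a vertex removed earlier. The two ports cannot lead to the same vertex, since each vertex has only one line to later ears.

We build the order for colors $(1,2)$ by inserting the ears in order of removal. If the ports lead to vertices $v<v'$, direct the ear from $v$ to $v'$ and insert its vertices just after $v$. If only one port leads to a vertex $v$, direct the ear away from $v$ and again insert it just after $v$. If both ports are legs, direct the ear either way and put it first. Give color 1 to the half--lines of the ear that point backward, and color 2 to those that point forward. This order has the required property.

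For colors $(1,3)$, list the ears in order of removal, reading each one forward. For colors $(2,3)$, do the same but read each one backward. Reversing an order exchanges $a$ and $b$. \done

Now split the matrix on each line as $A=A^{1/2}A^{1/2}$, so that every half--line carries one factor $A^{1/2}$. On half--lines of color $c$, replace this factor by $A^{3z_c/2}$. The result is an entire function ${\cal I}(z_1,z_2,z_3)$, and we want its value at $z=(\frac13,\frac13,\frac13)$.

Suppose that ${\rm Re}\,z_c=1$, and that ${\rm Re}\,z_a={\rm Re}\,z_b=0$ for the other two colors. Each vertex, together with the factors on its half--lines, is a tensor
\begin{equation}
T_{jkl}=\sum_i\omega(i)\,L_{ij}M_{ik}R_{il},
\end{equation}
where $j$, $k$, $l$ have colors $a$, $b$, $c$. The matrices $L$ and $M$ are contractions, and
\begin{equation}
\sum_l|R_{il}|^2=(A^3)_{ii}\leq1.
\label{rows}
\end{equation}
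As a map from the indices $(j,l)$ to the index $k$, $T$ is a contraction. Indeed, it applies $L$ to the first index, then the map $\xi_{il}\mapsto\sum_lR_{il}\xi_{il}$, then multiplication by $\omega$, and then $M^T$. The second step is a contraction by Eq (\ref{rows}) and the Cauchy--Schwarz inequality. Exchanging $L$ with $M$ and transposing, we see that $T$ also is a contraction from $j$ to $(k,l)$.

Visit the vertices in the order that Lemma \ref{colors} provides for $(a,b)$. At each vertex, regard the half--line of color $a$ as an input and that of color $b$ as an output. Regard the half--line of color $c$ as an input if it is a leg or leads to an earlier vertex, and as an output otherwise. Every line then is an output of its earlier end and an input of its later end. So ${\cal I}(z)$ is a matrix element of a product of contractions $T\otimes1$, taken between tensor products of the vectors $y_\ell$. Hence $|{\cal I}(z)|\leq1$.

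Finally, ${\cal I}(z)$ is a finite sum of exponentials of real linear forms in $z$, so it is bounded when ${\rm Re}\,z$ is bounded. By the three lines theorem, the set
\begin{equation}
\Big\{x\in{\mathbb R}^3:\ \sup_{t\in{\mathbb R}^3}|{\cal I}(x+it)|\leq1\Big\}
\end{equation}
is convex. We have shown that it contains $(1,0,0)$, $(0,1,0)$ and $(0,0,1)$, and so it contains $(\frac13,\frac13,\frac13)$. This completes the proof of Theorem \ref{graph}, and with it that of Theorem \ref{main}.

\section{Can the bounds be improved?}

{\em Block spins give equality.} Let $Q$ average over disjoint blocks of $M$ variables, so that $[Q]_q=M^{-1/q}$. Take a connected $n$--irreducible diagram with all degrees equal to $n$, with $I$ lines and $m$ legs. Put $A=Q$ and $\omega=1$ everywhere, and let each $y_\ell$ be the normalized indicator of the same block. Both sides of Eq (\ref{graphbound}) equal $M^{|V|-I-m/2}$. Thus the constant is optimal, and the inequality fails if we replace $p$ by any $q<p$.

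{\em The thresholds are needed for every choice of eigenvectors.} Let $X$ be the first principal component, with eigenvector $u$ and inverse variance $\lambda_1$. Take $U_i=g_4\phi_i^4/4!$ for $n=4$, and add a cubic term with $g_{3,i}=g_3\,{\rm sgn}\,u_i$ for $n=3$. The first order diagram has one vertex, and
\begin{equation}
|\kappa_{n,1}(X)|=g_n\lambda_1^{-n/2}\sum_i|u_i|^n\geq g_n\big(N\lambda_1^p\big)^{1-n/2}.
\end{equation}
If the power law extends to the first mode, so that $\lambda_1=O(N^{-1/\alpha})$, then for $\alpha\leq p$ this coefficient does not vanish as $N\to\infty$.

{\em The rates are attained at every order.} Let $N=2^L$, let $Q_j$ average over dyadic blocks of $2^j$ variables, and for $\alpha>1$ take the hierarchical covariance \cite{dyson}
\begin{equation}
C=\sum_{j=0}^L2^{j/\alpha}Q_j.
\label{hier}
\end{equation}
The Walsh functions are flat eigenvectors. At the cutoff defined by $1/\Lambda=\sum_{l\leq j}2^{l/\alpha}\asymp2^{j/\alpha}$ we have $P_\Lambda=Q_j$, so (\ref{power}) holds. Let $X$ be the normalized variable $(Q_j\phi)_i$. The matrix $CQ_j$ is at least $Q_j/\Lambda$, element by element, and its diagonal is $\asymp2^{-j}/\Lambda$. So the vector $x=Cw$ is nonnegative, and it is at least ${\rm const}\times(2^{-j}/\Lambda)^{1/2}$ on a block of $2^j$ variables.

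With uniform couplings $g_d\geq0$, all diagrams of a given order have the same sign. Since $C_{il}\geq\delta_{il}$, we get a lower bound by setting all the indices equal:
\begin{eqnarray}
|\kappa_{n,k}(X)|&\geq&F_{n,k}(\{g_d\})\sum_lx_l^n\nonumber\\
&\geq&{\rm const}\times F_{n,k}(\{g_d\})\,\Lambda^{n(\alpha-p)/2p}.
\end{eqnarray}
This matches Eq (\ref{rate}) for the kurtosis of even models and for the skewness of general ones. We do not claim that the exponents for $m>n$ are optimal.

{\em The average density is not enough.} Add one variable to the system (\ref{hier}), with the same covariances as the normalized first principal component plus independent noise of unit variance. If $c$ is the largest eigenvalue in Eq (\ref{hier}), the only change is that $c$ is replaced by the block
\begin{equation}
\begin{pmatrix}c&\sqrt c\\ \sqrt c&2\end{pmatrix},
\end{equation}
whose eigenvalues are $c+1+o(1)$ and $1+o(1)$. The average density $\rho$ still obeys the power law bound. But the covariance between the new variable and the new normalized first component $X$ tends to one. In the quartic model we then have $|\kappa_{4,1}(X)|\geq g[1-o(1)]$, however large $\alpha$ may be.

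{\em The spectrum of $K$ is not a safe proxy.} On a lattice with a single soft point, a shift of the mass keeps the spectra of $K$ and $C^{-1}$ comparable. In general it does not. Let $C_0$ be the matrix (\ref{hier}), and consider two layers with
\begin{equation}
G=C_0\otimes\begin{pmatrix}1&1/2\\1/2&1\end{pmatrix},\qquad K=G^{-1}+r(g),
\end{equation}
where the scalar $r$ is any power series in the quartic coupling with $r(0)=0$. All variables are equivalent, and the two modes that are constant within each layer, one even and one odd, remain eigenvectors of $C$. The Dyson equation is
\begin{equation}
(C^{-1})_{ij}=K_{ij}+\frac g2C_{ii}\delta_{ij}-\frac{g^2}{6}G_{ij}^3+O(g^3).
\end{equation}
On these two modes the matrix with elements $G_{ij}^3$ has eigenvalues $s(1\pm1/8)$, where $s=\sum_j(C_0)_{ij}^3\geq1$. At order $g^2$ their inverse variances are therefore shifted by amounts that differ by $g^2s/24$, whatever we choose for $r$. Since the inverse variances themselves are $O(N^{-1/\alpha})$, at least one relative correction diverges with $N$, for every $\alpha>1$.

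\section{What remains open}

Theorem \ref{main} is about Taylor coefficients. In the quartic model, counting Wick pairings bounds $F_{m,k}$ by $(4k+m-1)!!\,g^k/(24^kk!)$. The Borel transform of each series thus converges for $|g|<3/(2B_2)$, whatever the size of the system. But we have no bound on the remainder that is uniform in $N$, and so we have not proved that a general system at small fixed $g$ flows to the Gaussian fixed point.

For ferromagnets we can say something at any coupling. If $K_{ij}\leq0$ for $i\neq j$, with $h=0$ and $\epsilon U_i=g\phi_i^4/4!$, the skeleton inequality of Brydges, Fr\"ohlich and Sokal \cite{BFS} bounds the connected four point function by
\begin{equation}
0\leq-\langle\phi_i\phi_j\phi_k\phi_l\rangle_c\leq g\sum_qC_{iq}C_{jq}C_{kq}C_{lq}.
\label{bfs}
\end{equation}
Lemma \ref{HY} turns this into a statement about the spectrum.

\begin{proposition}
Consider any such ferromagnet with $g>0$, and let $X=w\cdot\phi$ have unit variance. If all $w_i\geq0$, and the discarded modes carry a fraction $\eta$ of the variance of $X$, then
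\begin{equation}
0\leq3-\langle X^4\rangle\leq g\big[B_2(\Lambda)^{1/4}+\eta^{1/2}B_2^{1/4}\big]^4.
\end{equation}
If $X$ is a retained variable, with weights of any sign, then
\begin{equation}
|\langle X^4\rangle-3|\leq gB_4\Lambda^2.
\end{equation}
\end{proposition}

\pf Let $\bar w_i=|w_i|$. By Eq (\ref{bfs}), $|\langle X^4\rangle-3|\leq g\|C\bar w\|_4^4$, and $\langle X^4\rangle\leq3$ if $w=\bar w$. In the first case write $Cw=C_\Lambda^{1/2}y+C^{1/2}y'$, with $|y|\leq1$ and $|y'|^2=\eta$, and apply Lemma \ref{HY} with $n=4$ to each term. In the second case apply it to $A=C^2$, which gives $\|C\bar w\|_4^4\leq B_4|w|^4$, and note that $|w|^2\leq\Lambda$. \done

So, for ferromagnets that obey (\ref{power}), the first principal component, whose weights can be taken nonnegative, has excess kurtosis $O(g\Lambda^{\alpha-2})$ when $\alpha>2$. Every retained variable has excess kurtosis $O(g\Lambda^2)$ when $\alpha>4$. We do not know whether the gap between these thresholds is real.

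For the analysis of data, the useful point is that $B_2(\Lambda)$ and $B_3(\Lambda)$ can be computed from the covariance matrix alone. Suppose that they are small, and that the coarse grained moments nonetheless stay far from their Gaussian values. Then no fixed order of perturbation theory in the maximum entropy model, at given couplings and given $B_2$ and $B_3$, can explain the observation. The comparison should be made variable by variable, because one strongly connected variable can be invisible in the histogram of eigenvalues and still keep the leading mode from becoming Gaussian.

\end{document}
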